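\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\pospart}[1]{[#1]^+}
\newcommand{\cs}{c_{\rm s}}
\newcommand{\cf}{c_{\rm f}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Cube-Root Law for Freshness and Deadline Feasibility over a Store-and-Forward Satellite with Source-Dependent Visibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A store-and-forward satellite must fit the status updates and event reports of many terminals into ordered service and feeder contacts. We determine how closely an efficient test can decide whether their contracts can be met. The model has one satellite, finite storage, an arbitrary periodic calendar in which each source has its own visibility slots, and any number of status flows and Poisson event classes. Let $C$ be the smallest of the two link capacities and the buffer size. A linear program, of size polynomial in the hyperperiod, age thresholds, and deadlines, accepts every feasible instance. Every accepted instance becomes feasible when the resources grow by a factor $1+O(C^{-2/3})$ and the miss targets grow by $C^{-1/3}$. The freshness contracts are unchanged. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test has a resource margin of smaller order, even for status traffic alone. The hard instances use source-dependent visibility. When all sources share their service slots, status traffic needs only an additive margin proportional to the longest run of contact slots of one kind.
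\end{abstract}

\section{Introduction}

A satellite that serves IoT terminals far from a gateway collects packets during service contacts and holds them until a feeder contact. Two kinds of contract compete for these contacts. A monitoring application limits how often its age of information (AoI)~\cite{yates} may exceed a threshold. An alarm application limits the fraction of its reports that miss a deadline.

\c{C}{\i}t{\i}r~\cite{citir} formulated the joint feasibility problem for these contracts. That work solves it exactly for one status flow and one event class on one adjacent contact pair per period. It also solves the status-only problem when each link and the buffer can take a packet from every flow at once. General calendars with competing flows and classes were left open. An efficient exact answer cannot be expected there, because the problem contains pinwheel scheduling, which is NP-hard~\cite{km}. The remaining question is how much spare capacity an operator must install in order to rely on an efficient test.

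We answer this question, up to constant factors, for one satellite whose visibility may differ between sources. At capacity $C$, the margin is of order $C^{1/3}$ packets per contact slot, whatever the number of flows or the length of the calendar. The exponent comes from two opposing costs. A flow that sends no redundant updates is locked into a refresh phase, and changing that phase costs an extra packet. Allowing a change once every $K$ updates costs $C/K$ packets per slot. Between changes, the phases can be chosen so that no slot is overloaded by more than $O(\sqrt K)$. The costs agree at $K=C^{2/3}$.

Theorem~\ref{thm:upper} shows that a linear program attains this margin with finite storage and a causal policy. It keeps every freshness contract and raises the miss targets by $C^{-1/3}$. Theorem~\ref{thm:hard} shows that a sufficiently small multiple of the same margin is NP-hard to attain, for an infinite sequence of fixed link capacities. Proposition~\ref{prop:miss} shows that the program also needs the stated increase in miss targets. Theorem~\ref{thm:common} gives a capacity-independent margin when all sources share their service slots, as they do in~\cite{citir}.

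\section{Related Work}

On a single link that is always available, hard age thresholds lead to pinwheel scheduling and its multichannel form, windows scheduling. Kawamura~\cite{kawamura} proved the sharp density threshold $5/6$ for one channel. Bar-Noy and Ladner~\cite{bl} showed that logarithmically many channels beyond the total density suffice. Wang et al.~\cite{wang} minimize channels under AoI constraints by grouping sources, and Jones and Modiano~\cite{jm} use pinwheel schedules for multihop deadlines. These models have neither a contact calendar nor an onboard buffer.

Fountoulakis et al.~\cite{fountoulakis} study AoI under timely-throughput constraints on a shared wireless channel. For multihop deadline traffic, Singh and Kumar~\cite{sk} relax link constraints to averages and then truncate the resulting policy. Our treatment of events follows this established pattern, and the use of a fractional relaxation is likewise standard. The contribution is the order of the margin for freshness and the proof that no efficient test improves it.

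The upper bound uses the Koml\'os signing theorem of Guo, Fang, and Lu~\cite{gfl}, systematic sampling~\cite{madow}, and the digit-by-digit rounding of Lov\'asz, Spencer, and Vesztergombi~\cite{lsv}. The lower bound follows Charikar, Newman, and Nikolov~\cite{cnn} in amplifying a set-splitting gap with a sign matrix. Their signing is fixed, whereas a scheduler can change signs during the test. Lemma~\ref{lem:matrix} handles this difference. Theorem~\ref{thm:common} uses the path-splitting theorem of Alishahi and Meunier~\cite{am}, which strengthens a result of Aharoni et al.~\cite{aharoni}. Balasubramanian et al.~\cite{bkv} combine such splittings with digit-by-digit rounding for assignment and matching problems.

\section{System Model and QoS Requirements}

\subsection{Network and Contact Calendar}

We use the dynamics of~\cite{citir} with a more general calendar. Let $\mathcal I$ and $\mathcal J$ be finite sets of status flows and event classes. Each $q\in\mathcal I\cup\mathcal J$ has a visibility indicator $a_q(t)$, and the feeder has an indicator $b(t)$ that is not identically zero. These are arbitrary $0$--$1$ sequences on $\mathbb Z$ with a common period $P$. A \emph{service slot} has some $a_q(t)=1$, and a \emph{feeder slot} has $b(t)=1$. Visibility is \emph{common} if all $a_q$ are equal. The calendars of~\cite{citir} have common visibility, with one service window of $S$ slots and one feeder window of $w$ slots per period.

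The system starts empty at time zero, and slot $t$ runs from boundary $t$ to boundary $t+1$. In slot $t$ the satellite may discard packets. It forwards at most $\cf b(t)$ packets that were onboard at boundary $t$, and they are delivered at $t+1$. It collects at most $\cs$ packets in total from the visible sources. At most $B$ packets may be onboard after the slot, and packets cannot be duplicated. The \emph{resources} $\cs,\cf,B$ are positive integers, and
\[
C=\min\{\cs,\cf,B\}.
\]

\subsection{Status Updates, Event Reports, and Causality}

Flow $i$ generates updates at times $o_i+nh_i$, $n\ge0$, where $0\le o_i<h_i$. Write $g_i(u)$ for the largest element of $o_i+h_i\mathbb Z$ not exceeding $u$. The \emph{hyperperiod} $L$ is the least common multiple of $P$ and all $h_i$.

Class $j$ generates a Poisson number of events with mean $\lambda_j>0$ in each slot, independently across slots and classes. An event generated at $g$ succeeds if it is delivered by $g+D_j$. A packet of either type can be collected from its generation slot onward.

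The satellite knows the parameters and the status generation times. It learns about a source's pending events only while that source is visible. Policies must be causal with respect to this information and may be randomized.

\subsection{Freshness and Deadline Metrics}

The age $\Delta_i(t)$ equals $t$ minus the newest timestamp of flow $i$ held at the destination at boundary $t$, starting from a fixed nonpositive timestamp. For an integer threshold $A_i$ and a tolerance $0\le\varepsilon_i<1$, the freshness contract is
\begin{equation}\label{eq:fresh}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Pr\{\Delta_i(t)>A_i\}\le\varepsilon_i .
\end{equation}
Let $N_j^{\rm miss}(T)$ count the unsuccessful class-$j$ events generated before $T$. The deadline contract with \emph{miss target} $\eta_j$ is
\begin{equation}\label{eq:miss}
\limsup_{T\to\infty}\frac{\mathbb E N_j^{\rm miss}(T)}{\lambda_jT}\le\eta_j .
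\end{equation}
An instance is \emph{feasible} if one policy meets all its contracts.

\section{Fractional Feasibility}

This section states the test and reduces its attainment to a rounding problem for status traffic.

\subsection{Paths and a Linear Program}

A \emph{path} of source $q$ is a pair of integers $u<v$ with $a_q(u)=b(v)=1$. It represents collection in slot $u$ and forwarding in slot $v$. A path of flow $i$ \emph{covers} boundary $t$ if
\begin{equation}\label{eq:cover}
v+1\le t\le g_i(u)+A_i,
\end{equation}
and it is \emph{admissible} if it covers some boundary.

Assign a mass $x_i(u,v)\ge0$ to each admissible path of flow $i$, and let $\cov_i(t)$ be the total mass of those that cover $t$. Assign a mass $y_j(g,u,v)\ge0$ to each generation time $g$ and path of class $j$ with $g\le u<v<g+D_j$. Let $f(u,v)$ be the sum of all these masses on $(u,v)$. These variables, and further variables $z_i(t)\ge0$, are required to be invariant under shifting all time arguments by $L$. The program asks that
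\begin{equation}\label{eq:LP}
\begin{gathered}
\sum_v f(t,v)\le\cs,\qquad \sum_u f(u,t)\le\cf,\\
\sum_{u\le t<v}f(u,v)\le B,\\
z_i(t)\le\min\{1,\cov_i(t)\},\qquad
\frac1L\sum_{t=0}^{L-1}z_i(t)\ge1-\varepsilon_i,\\
\sum_{u,v}y_j(g,u,v)\le\lambda_j,\\
\frac1L\sum_{g=0}^{L-1}\sum_{u,v}y_j(g,u,v)\ge(1-\eta_j)\lambda_j
\end{gathered}
\end{equation}
for all $t,g,i,j$. It has $O(L(\sum_iA_i+\sum_jD_j^2))$ variables. Throughout, polynomial time means polynomial in the input length, $L$, the thresholds, and the deadlines.

\begin{proposition}[Necessity]\label{prop:necessary}
Program~\eqref{eq:LP} has a solution for every feasible instance.
\end{proposition}

\textbf{Example 1.} The converse fails on a classical pinwheel instance. Let both links always be available, with $\cs=\cf=B=1$. Take three flows with $h_i=1$, $\varepsilon_i=0$, and thresholds $3,4,7$. They need a collection in every $2$, $3$, and $6$ consecutive slots, respectively. Masses $1/2,1/3,1/6$ on each path $(t,t+1)$ solve~\eqref{eq:LP}. However, a slot given to the third flow forces both neighboring slots to go to the first, and the second flow becomes stale.

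\subsection{Rows and First-In-First-Out Labels}

Let $u^+$ be the first feeder slot strictly after $u$. We place each path $(u,v)$ in three \emph{rows}: the service row $u$, the feeder row $v$, and the storage row $u^+$. Thus a storage row contains the packets collected from one feeder slot up to the next. For a solution of~\eqref{eq:LP}, let $\ell_r$ be the total status mass in row $r$.

The paths of a flow can be arranged along a line without changing its row masses or its coverage.

\begin{lemma}[Labels]\label{lem:labels}
Let $x_i$ be a nonzero mass function on the admissible paths of flow $i$ that is periodic or finitely supported. There is a map $\xi\mapsto(u(\xi),v(\xi))$ from a real interval to admissible paths, nondecreasing in both coordinates, such that:
\begin{enumerate}
\item the labels $\xi$ in any row form an interval whose length is the $x_i$-mass of that row;
\item the labels that cover $t$ form an interval of length $\cov_i(t)$.
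\end{enumerate}
In the periodic case the domain is $\mathbb R$, and adding the mass per period to $\xi$ shifts its path by one period.
\end{lemma}

\subsection{From Status Plans to Causal Policies}

Fix a solution of~\eqref{eq:LP} and numbers $\gamma,\Theta\ge0$. A \emph{$(\gamma,\Theta)$-plan} is a random multiset of admissible status paths with two properties. First, every row $r$ surely contains at most $(1+\gamma)\ell_r+\Theta$ of its paths. Second, for each $i$ and all sufficiently large $t$, it contains a path of flow $i$ covering $t$ with probability at least $z_i(t)$.

\begin{lemma}[Execution]\label{lem:execution}
Suppose that a $(\gamma,\Theta)$-plan exists, and let $\Gamma>0$. The instance becomes feasible when each resource $c$ is replaced by
\[
c'=\lceil(1+\gamma)c+\Theta+\Gamma+1\rceil
\]
and each $\eta_j$ by $\eta_j+3/(4\Gamma)$.
\end{lemma}

A plan places no direct bound on buffer occupancy. The policy forwards packets ahead of plan whenever it can, so the feeder margin removes each storage row's excess before the excesses accumulate. For this reason, three rows per packet suffice even when packets are stored for many periods.

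\section{Joint Feasibility up to a Cube-Root Margin}

\subsection{A Sufficient Margin}

By Lemma~\ref{lem:labels}, a flow meets its contract if it uses the labels in a uniformly shifted copy of $\mathbb Z$. The shift is its refresh phase. The next lemma correlates many such shifts while keeping each one uniform.

\begin{lemma}[Balanced Phases]\label{lem:phases}
Let $\zeta_1,\ldots,\zeta_N:[0,1)\to\mathbb R^d$ be step functions, each with range of Euclidean diameter at most $D$. There are jointly distributed $\theta_1,\ldots,\theta_N$, each uniform on $[0,1)$, such that surely
\[
\Bigl\|\sum_{n=1}^N\Bigl(\zeta_n(\theta_n)-\int_0^1\zeta_n\Bigr)\Bigr\|_\infty\le8D .
\]
\end{lemma}

\begin{theorem}[Cube-Root Sufficiency]\label{thm:upper}
Suppose that~\eqref{eq:LP} has a solution, and let $K\ge1$ be an integer. The instance becomes feasible, with every $A_i$, $\varepsilon_i$, and $D_j$ unchanged, when each resource $c$ is replaced by
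\begin{equation}\label{eq:margin}
\bigl\lceil c+c/K+80\sqrt K\,\bigr\rceil
\end{equation}
and each $\eta_j$ by $\eta_j+K^{-1/2}$. In particular, it suffices to multiply the resources by $1+116\,C^{-2/3}$ and to add $C^{-1/3}$ to the miss targets.
\end{theorem}

Under the constructed policy, a flow with $\varepsilon_i=0$ is almost surely fresh at every boundary after a finite startup. The status plan is periodic and is drawn once, before operation.

The proof uses the signing theorem only as a subroutine. With the algorithm of~\cite{gfl2} in its place, and another absolute constant in place of $80$, the plan can be sampled efficiently. On a unit-cost real RAM, the time is polynomial in the size of~\eqref{eq:LP}, $\cs$, $K$, and $\max_i(1-\varepsilon_i)^{-1}$.

\subsection{A Matching Obstruction for Every Efficient Test}

\begin{theorem}[Cube-Root Hardness]\label{thm:hard}
There is an absolute constant $\alpha>0$ with the following property. Fix an integer $m\ge2$ and put $C=2m^3$. Given an instance with source-dependent visibility, $\cs=\cf=C$, and $B\ge C$, it is NP-hard to distinguish between these cases:
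\begin{enumerate}
\item the instance is feasible;
\item it remains infeasible with $\cs=\cf=C+\lfloor\alpha m\rfloor$ and unlimited storage.
\end{enumerate}
This holds with no events, $h_i=1$, $\varepsilon_i=0$, and all numbers written in unary. Program~\eqref{eq:LP} has a solution for every instance produced by the reduction.
\end{theorem}

The last sentence shows, without any complexity assumption, that~\eqref{eq:LP} needs a margin of order $C^{1/3}$.

In the construction, a flow must be served in one of every two consecutive frames, so its phase is a sign. The service slots test signed sums of about $m^2$ phases. Phase changes consume extra packets, and $2m$ service slots share each feeder slot. A feeder margin of $\alpha m$ therefore pays for only $O(\alpha)$ changes per test. The following lemma shows that so few changes cannot conceal an imbalance of order $m$.

\begin{lemma}[Tests for Slowly Changing Vectors]\label{lem:matrix}
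Let $k\ge4$ and $R=64k$. There are $\bw_1,\ldots,\bw_R\in\{\pm1\}^k$ such that every sequence $\by_1,\ldots,\by_R\in\{-2,\ldots,2\}^k$ satisfies
\begin{equation}\label{eq:matrix}
\max_t|\langle\bw_t,\by_t\rangle|\ge\tfrac14\|\by_1\|_2-14\sqrt N,
\end{equation}
where $N=\sum_{t<R}\|\by_{t+1}-\by_t\|_1$.
\end{lemma}

At this resource margin, the increase in miss targets in Theorem~\ref{thm:upper} also has the right order for~\eqref{eq:LP}.

\begin{proposition}[Miss-Target Margin]\label{prop:miss}
For every $\beta>0$ there is $\beta'>0$ such that the following holds for all large $m$. Some instance with $\cs=\cf=B=m^3$ and one event class satisfies~\eqref{eq:LP} with $\eta=0$, but is infeasible with resources at most $m^3+\beta m$ and miss target $\beta'/m$.
\end{proposition}

\subsection{Common Visibility}

Suppose that all sources share a nonempty set of service slots. For a feeder slot $v$, let $v^-$ be the last service slot strictly before $v$. Define the \emph{run length} $\rho$ as the largest number of service slots with the same $u^+$, or of feeder slots with the same $v^-$. For the calendars of~\cite{citir}, $\rho\le\max\{S,w\}$.

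\begin{theorem}[A Capacity-Independent Margin]\label{thm:common}
Suppose that visibility is common and that~\eqref{eq:LP} has a solution. For every integer $\Gamma\ge1$, the instance becomes feasible when $4\rho+4+\Gamma$ is added to each resource and $1/\Gamma$ to each miss target. In particular, status traffic alone needs a margin of at most $4\rho+5$.
\end{theorem}

\section{Deployment Implications}

Consider the provisioning of links for status traffic when storage is unlimited. Let $C_{\rm req}$ be the least common value of $\cs$ and $\cf$ that makes the instance feasible. Let $C_{\rm LP}$ be the least positive integer value for which~\eqref{eq:LP}, without its storage constraint, has a solution.

\begin{corollary}[Link Provisioning]\label{cor:provision}
Whenever $C_{\rm LP}$ is finite,
\[
C_{\rm LP}\le C_{\rm req}\le C_{\rm LP}+116\,C_{\rm LP}^{1/3}.
\]
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a value between $C_{\rm req}$ and $C_{\rm req}+\frac\alpha2C_{\rm req}^{1/3}$ on all such instances with source-dependent visibility.
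\end{corollary}

Thus adding efficiently checkable constraints to~\eqref{eq:LP} can improve its worst-case margin only by a constant factor. Further gains must use the structure of the calendar, as Theorem~\ref{thm:common} does. We have not optimized the constants, so the bounds describe scaling and are conservative at small capacities.

\section{Conclusion}

For one store-and-forward satellite with source-dependent visibility, freshness feasibility can be decided in polynomial time up to a resource factor $1+\Theta(C^{-2/3})$, and no more closely unless $\mathrm P=\mathrm{NP}$. The same test handles Poisson event classes and finite storage, at the cost of adding $C^{-1/3}$ to the miss targets.

The hardness result does not apply to common visibility, and we do not know whether the dependence on $\rho$ in Theorem~\ref{thm:common} is necessary. Proposition~\ref{prop:miss} concerns only program~\eqref{eq:LP}, so a test that uses more than the mean event rates might need a smaller increase in miss targets. Constellations, in which updates of one flow can overtake each other on different satellites, are not covered.

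\appendices
\section{Proofs for Fractional Feasibility}

\subsection{Proof of Proposition~\ref{prop:necessary}}

\begin{IEEEproof}
Fix a policy that meets all contracts. Let $\hat x_i(u,v)$ be the expected number of packets of flow $i$ that use the admissible path $(u,v)$. Let $\hat y_j(g,u,v)$ be the expected number of successful class-$j$ events generated at $g$ that use $(u,v)$. Let $\hat z_i(t)=\Pr\{\Delta_i(t)\le A_i\}$. Set these quantities to zero at negative times.

They satisfy the three resource constraints and the arrival constraint of~\eqref{eq:LP} at all times. A packet collected at $u$ has timestamp at most $g_i(u)$. Once the initial timestamp has expired, a fresh boundary is therefore covered by the path of some delivered packet. Hence $\hat z_i(t)$ is at most the $\hat x_i$-mass covering $t$, for large $t$.

Average each quantity over the time shifts $0,L,\ldots,(n-1)L$. The averages are bounded, so all of them converge along a diagonal subsequence. A further shift by $L$ changes an average by $O(1/n)$, so the limit is periodic. Each pointwise constraint has finitely many terms and passes to the limit. Contracts~\eqref{eq:fresh} and~\eqref{eq:miss} give the two averaged constraints.
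\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:labels}}

\begin{IEEEproof}
Write $x\{\cdot\}$ for the $x_i$-mass of a set of paths. Choose cumulative functions $X,Y$ with
\begin{gather*}
X(t)-X(t-1)=x\{u=t\},\\
Y(t)-Y(t-1)=x\{v=t\},\\
X(t)-Y(t)=x\{u\le t<v\}.
\end{gather*}
The last equation is consistent with the first two, since its sides have equal increments. For all integers $s,\tau$,
\begin{equation}\label{eq:identity}
Y(s)-X(\tau)=x\{u>\tau,v\le s\}-x\{u\le\tau,v>s\}.
\end{equation}
Indeed, this holds at $s=\tau$, and both sides have the same increments in $s$.

In the finitely supported case, let $X$ and $Y$ start at zero, and take labels $\xi>0$ up to the total mass. In the periodic case, take all real $\xi$. Define $u(\xi)$ and $v(\xi)$ by
\[
X(u-1)<\xi\le X(u),\qquad Y(v-1)<\xi\le Y(v).
\]
Monotonicity, periodicity, and the first property follow at once. Both slots carry positive mass, so $a_i(u)=b(v)=1$.

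By~\eqref{eq:identity}, $Y(u)\le X(u-1)<\xi$, so $v>u$. Put $s=g_i(u)+A_i-1$. Since $g_i$ is nondecreasing, every admissible path collected by slot $u$ is forwarded by slot $s$. Thus~\eqref{eq:identity} gives $Y(s)\ge X(u)\ge\xi$. It follows that $v\le s$, and the path is admissible.

Finally, fix $t$ and let $\tau$ be the last slot with $g_i(\tau)+A_i<t$. A path covers $t$ exactly when $u>\tau$ and $v\le t-1$. The corresponding labels form $(X(\tau),Y(t-1)]$. No admissible path has $u\le\tau$ and $v>t-1$, so by~\eqref{eq:identity} this interval has length $\cov_i(t)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:execution}}

\begin{IEEEproof}
Let $\ell'_r$ be the event mass in row $r$. Put $n_r=\lceil\ell'_r+\Gamma\rceil$ and $\Theta'=\Theta+\Gamma+1$.

\emph{Policy.} Draw the plan independently of the arrivals, and delete its paths with $g_i(u)<0$. Among paths of one flow with the same $g_i(u)$, keep one with the earliest $v$, and assign it to the update generated at $g_i(u)$. By~\eqref{eq:cover}, coverage of all large boundaries is unchanged.

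Assign a class-$j$ event generated at $g$ to path $(u,v)$ with probability $y_j(g,u,v)/\lambda_j$, and reject it with the remaining probability. Also give it a uniform priority in $[0,1]$. All these draws are independent. The satellite makes them when it first sees the event, which is no later than any possible $u$.

In slot $t$, consider the events with assigned collection slot at most $t$. All of them are known to the satellite. Such an event is \emph{blocked} if, in one of its rows $r$, at least $n_r$ of these events have higher priority. A blocked event remains blocked.

In each slot, discard the blocked onboard events. In a feeder slot, forward as many onboard packets as $\cf'$ allows, in order of assigned feeder slot. Collect the updates and unblocked events assigned to the current slot.

\emph{Links.} At any time, row $r$ contains at most
\[
q_r=(1+\gamma)(\ell_r+\ell'_r)+\Theta'
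\]
planned updates and unblocked events whose collection slots have been reached. For a service row, $q_r\le\cs'$, so the collections fit. For a feeder row, $q_r\le\cf'$. By induction over feeder slots, every packet that is not discarded is forwarded no later than its assigned slot. Consequently, $\Pr\{\Delta_i(t)\le A_i\}\ge z_i(t)$ for large $t$, which gives~\eqref{eq:fresh}.

\emph{Storage.} Let $v_1<v_2<\cdots$ be the nonnegative feeder slots, put $v_0=-1$, and let $q_k$ be the bound for storage row $v_k$. Let $Q_k$ be the largest occupancy at a boundary in $(v_{k-1},v_k]$. Then $Q_1\le q_1$ and $Q_k\le\pospart{Q_{k-1}-\cf'}+q_k$, so
\begin{equation}\label{eq:lindley}
Q_k\le\max_{1\le h\le k}\Bigl\{\sum_{l=h}^kq_l-(k-h)\cf'\Bigr\}.
\end{equation}
A path in one of the storage rows $v_h,\ldots,v_k$ either has $v\in\{v_h,\ldots,v_{k-1}\}$ or satisfies $u\le v_k-1<v$. By~\eqref{eq:LP}, these rows have total mass at most $(k-h)\cf+B$. Since $\cf'\ge(1+\gamma)\cf+\Theta'$, inequality~\eqref{eq:lindley} gives
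\[
Q_k\le(1+\gamma)B+\Theta'\le B'.
\]

\emph{Misses.} Apart from finitely many initial rows, the number $N$ of events assigned to row $r$ is Poisson with mean $\ell'_r$. Exactly $\pospart{N-n_r}$ of them are eventually blocked by this row. The inequality $\pospart{s-\Gamma}\le s^2/(4\Gamma)$, applied to $s=N-\ell'_r$, gives
\[
\mathbb E\pospart{N-n_r}\le\ell'_r/(4\Gamma).
\]
Given $N$, the class labels are independent, have probabilities proportional to their masses in the row, and are independent of the priorities. The expected number of class-$j$ events blocked by the row is therefore at most $1/(4\Gamma)$ times the class-$j$ mass in it.

Each event lies in three rows, all within bounded time of its generation. Blocking thus adds at most $3/(4\Gamma)$ to the miss fraction. Rejection contributes at most $\eta_j$ by~\eqref{eq:LP}, and every other event succeeds.
\end{IEEEproof}

\section{Proofs for the Sufficient Margins}

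\subsection{Proof of Lemma~\ref{lem:phases}}

We use the following result~\cite[Thm.~1.1]{gfl}. For finitely many vectors $\mathbf v_n\in\mathbb R^d$ of Euclidean norm at most one, there are signs $\sigma_n\in\{\pm1\}$ with $\|\sum_n\sigma_n\mathbf v_n\|_\infty<3\sqrt{2\pi}$.

\begin{IEEEproof}
Let $s$ be the total number of steps of the functions, and choose $Q$ with $2^Q\ge3s$. Draw $\omega$ uniformly from $[0,2^{-Q})$. Give each function the list of arguments $\omega+l2^{-Q}$, $0\le l<2^Q$. The fraction of a list that lies in a step differs from the length of the step by at most $2^{-Q}$. Hence the sum of the list averages of the $\zeta_n$ is within $s2^{-Q}D\le D/3$ of $\sum_n\int\zeta_n$.

Suppose that each list has $2^q$ entries, where $q\ge1$. Pair the entries within each list. Apply the signing theorem to the differences $\zeta_n(\theta)-\zeta_n(\theta')$ of all pairs, and multiply all signs by one new fair random sign. Keep $\theta$ when the resulting sign is positive and $\theta'$ otherwise.

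The sum of the list averages changes by $2^{-q}$ times the signed sum. This is at most $2^{-q}\,3\sqrt{2\pi}\,D$ in each coordinate. Every entry survives with conditional probability $1/2$.

After $Q$ steps, list $n$ has one entry $\theta_n$. Given $\omega$, it is uniform on the original list, so it is uniform on $[0,1)$. The total error is at most $(3\sqrt{2\pi}+1/3)D\le8D$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{IEEEproof}
Let $\mu_i$ be the mass of flow $i$ per period $L$. A path covers at most $A_i$ boundaries, so $\mu_i\ge(1-\varepsilon_i)L/A_i>0$. Replace $L$ by a multiple for which every $\mu_i\ge K$.

Apply Lemma~\ref{lem:labels} to each flow, and identify rows that differ by a multiple of $L$ in time. Let $\chi_i(\xi)$ be the incidence vector of the three rows of label $\xi$. It is a step function of period $\mu_i$, and
\[
\sum_i\int_0^{\mu_i}\chi_i(\xi)\,d\xi=(\ell_r)_r .
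\]
We select a $\mu_i$-periodic set of labels for each flow. The row counts of the resulting plan are obtained by summing $\chi_i$ over one period of selected labels and over all flows.

\emph{Anchors.} Divide $[0,\mu_i)$ into $\lfloor\mu_i/K\rfloor$ equal intervals. Their length lies in $[K,2K)$. Apply Lemma~\ref{lem:phases}, with $D=\sqrt6$, to the restrictions of all $\chi_i$ to these intervals, each rescaled to $[0,1)$. Fix any outcome. It selects one label in each interval, called an \emph{anchor}, and row $r$ contains at most $\ell_r/K+20$ anchors. Extend the anchors periodically.

\emph{Phases.} A \emph{block} is an open interval between consecutive anchors of a flow. Its length is at most $\min\{4K,\mu_i\}$. For each block $J$ in one period, put
\[
\zeta_J(\theta)=\sum_{\xi\in J\cap(\theta+\mathbb Z)}\chi_i(\xi),\qquad0\le\theta<1 .
\]
Then $\int_0^1\zeta_J=\int_J\chi_i$ and $\|\zeta_J(\theta)\|_1\le12K$.

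The labels of a row are the translates of one interval by $\mu_i\mathbb Z$, so they meet $J$ in at most two intervals. As $\theta$ varies, the number of points of $\theta+\mathbb Z$ in an interval varies by at most one. Thus $\zeta_J(\theta)-\zeta_J(\theta')$ has $\ell_\infty$ norm at most $2$ and $\ell_1$ norm at most $24K$. Its Euclidean norm is at most $\sqrt{48K}\le7\sqrt K$.

Apply Lemma~\ref{lem:phases} to the blocks of all flows together. Select $J\cap(\theta_J+\mathbb Z)$ in each block $J$, extend periodically, and include the anchors. Row $r$ then contains at most
\[
\ell_r+56\sqrt K+\ell_r/K+20\le(1+1/K)\ell_r+76\sqrt K
\]
selected labels.

\emph{Coverage.} The labels that cover $t$ form an interval of length $\cov_i(t)$. If this interval contains an anchor, $t$ is surely covered. Otherwise it lies inside one block, where the selected labels form a uniformly shifted unit lattice. It is then hit with probability $\min\{1,\cov_i(t)\}\ge z_i(t)$.

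We have constructed a $(1/K,76\sqrt K)$-plan. Lemma~\ref{lem:execution} with $\Gamma=\sqrt K$ gives~\eqref{eq:margin}. For the last assertion, take $K=\lceil C^{2/3}\rceil\le2C^{2/3}$ and use $1\le C^{1/3}\le cC^{-2/3}$. The relative increase is at most $(2+80\sqrt2)C^{-2/3}\le116\,C^{-2/3}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:common}}

We use the following result~\cite[Thm.~1]{am}. Let the vertices of a path graph be partitioned into color classes $V_r$. There are disjoint independent sets $S_1,S_2$ that together contain all vertices but one of each class, with $|S_l\cap V_r|\ge|V_r|/2-1$ for $l=1,2$. It follows that $|S_l\cap V_r|\le|V_r|/2$.

\begin{IEEEproof}
By Lemma~\ref{lem:execution}, it suffices to construct a $(0,4\rho+3)$-plan. Fix a horizon $T$ and keep the status paths with $0\le u<v\le T$. Round their masses up to multiples of $2^{-Q}$, with $Q$ so large that the added mass is at most one in total. Regard the result as a multiset of \emph{atoms}, each a path of weight $2^{-Q}$. We describe a random step from weight $2^{-q}$ to weight $2^{1-q}$, for $q\ge1$.

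Reorder each flow by Lemma~\ref{lem:labels}. Its cumulative functions take values in $2^{-q}\mathbb Z$, so the result is again a list of atoms. Row masses and coverage are unchanged, and the atoms covering any boundary are consecutive. Concatenate these lists. Replace each atom by three consecutive vertices colored by its service, feeder, and storage rows, in that order, and apply the cited theorem.

Call an atom \emph{broken} if one of its vertices lies outside $S_1\cup S_2$. Charge it to the row of such a vertex, so that each row is charged at most once. Every other atom has pattern $(S_1,S_2,S_1)$ or $(S_2,S_1,S_2)$, and adjacent unbroken atoms have opposite patterns. Choose a pattern by a fair coin. Keep the atoms with that pattern and all broken atoms, and double their weights. In any row, the kept unbroken atoms have their vertices in the same set $S_l$, so they number at most half of the row's atoms.

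If a broken atom $(u,v)$ is charged to its feeder row, replace it by $(v^-,v)$. Otherwise replace it by $(u,u^+)$. Because visibility is common, the new path is admissible, and it covers every boundary that the old one did. We now count these replacements in each row.
\begin{itemize}
\item Service row $u$ receives at most two of the form $(u,u^+)$, and at most $\rho$ of the form $(v^-,v)$.
\item Feeder row $v$ receives at most $\rho+1$ of the form $(u,u^+)$, and at most one of the form $(v^-,v)$.
\item Storage row $v_*$ receives at most $\rho+1$ of the form $(u,u^+)$. Those of the form $(v^-,v)$ have $v^-=v_*^-$, so there are at most $\rho$ of them.
\end{itemize}
The step therefore raises the mass of a row by at most $2^{1-q}(2\rho+1)$. The initial rounding and all the steps together add at most $4\rho+3$.

Suppose that $N$ atoms of a flow cover $t$ before the step. No two adjacent atoms are both dropped, so either outcome of the coin keeps at least $\lfloor N/2\rfloor$ of them. Each atom is kept in some outcome, so one outcome keeps at least $\lceil N/2\rceil$. The number $N'$ covering $t$ after the step thus satisfies
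\[
\mathbb E\min\{1,2^{1-q}N'\}\ge\min\{1,2^{-q}N\}.
\]
When the weight reaches one, each $t\in[A_i,T]$ is covered with probability at least $z_i(t)$.

The multiplicities are bounded independently of $T$, so these random multisets lie in a compact product of finite sets. Take a weak subsequential limit as $T\to\infty$. Each row bound and each coverage event involves finitely many paths, so the limit is the required plan.
\end{IEEEproof}

\section{Proofs for the Obstructions}

\subsection{Proof of Lemma~\ref{lem:matrix}}

We use McDiarmid's inequality~\cite{mcdiarmid}. Suppose that changing the $l$th of finitely many independent variables changes a function by at most $d_l$. Then a deviation of $s$ from the mean, in a specified direction, has probability at most $\exp(-2s^2/\sum_ld_l^2)$.

\begin{IEEEproof}
Choose all entries $w_{te}$ as independent fair signs.

First fix a nonzero $\by\in\{-2,\ldots,2\}^k$. The bound $\mathbb E\langle\bw_t,\by\rangle^4\le3\|\by\|_2^4$ and H\"older's inequality give $\mathbb E|\langle\bw_t,\by\rangle|\ge\|\by\|_2/\sqrt3$. Changing $w_{te}$ changes $\sum_t|\langle\bw_t,\by\rangle|$ by at most $2|y_e|$. Hence
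\begin{equation}\label{eq:static}
\sum_t|\langle\bw_t,\by\rangle|\ge R\|\by\|_2/4
\end{equation}
fails with probability at most $e^{-R/32}=e^{-2k}$. It holds for all $\by$ except with probability at most $5^ke^{-2k}<1/4$.

Next fix signs $\sigma\in\{\pm1\}^R$ and nonnegative integers $r_1,\ldots,r_k$ whose sum $N$ lies in $[1,k]$. Define
\[
G=\sum_{e=1}^k\max_{\psi}\sum_{t=1}^R\sigma_tw_{te}\psi_t .
\]
The $e$th maximum is over $\psi\in\{-4,\ldots,4\}^R$ with $\psi_1=0$ and $\sum_t|\psi_{t+1}-\psi_t|\le r_e$. By summation by parts, it is at most $r_e\max_s|\sum_{t>s}\sigma_tw_{te}|$. Doob's $L^2$ inequality gives
\[
\mathbb EG\le2N\sqrt R\le2R\sqrt N .
\]
Only coordinates with $r_e>0$ contribute. Thus $G$ depends on at most $RN$ entries, each of which changes it by at most $8$. Therefore
\[
\Pr\{G>14R\sqrt N\}\le\exp\Bigl(-\frac{2\cdot144R^2N}{64RN}\Bigr)=e^{-9R/2}.
\]
There are at most $2^R\binom{2k}k\le8^R$ choices of $\sigma$ and $(r_e)$, and $8^Re^{-9R/2}<1/4$. So some choice of the entries satisfies both~\eqref{eq:static} and $G\le14R\sqrt N$ in every case. Fix it.

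Given a sequence with $1\le N\le k$, let $r_e$ be the total variation of coordinate $e$. Let $\sigma_t$ be the sign of $\langle\bw_t,\by_t-\by_1\rangle$, chosen arbitrarily at zero. Then
\[
\sum_t|\langle\bw_t,\by_t-\by_1\rangle|\le G\le14R\sqrt N .
\]
Subtracting this from~\eqref{eq:static} for $\by_1$ and dividing by $R$ proves~\eqref{eq:matrix}. The case $N=0$ follows from~\eqref{eq:static} alone. For $N>k$, the right side of~\eqref{eq:matrix} is negative.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:hard}}

A signing \emph{balances} a four-element set if two of its elements receive each sign. We use the hardness of bounded-occurrence set splitting~\cite{guruswami}, in the form applied in~\cite{cnn,sz}. There are constants $b_0$ and $\varphi>0$ for which the following problem is NP-hard. The input is a family $\mathcal S$ of four-element subsets of a set $U$, with each element in at most $b_0$ sets. One must distinguish the case in which some signing balances all sets from the case in which every signing leaves at least $\varphi|\mathcal S|$ sets unbalanced. We may assume that each element occurs in some set.

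\begin{IEEEproof}
Put $k=m^2$, $R=64k$, and $d=4b_0$, so that $C=2km$. Choose absolute constants $\alpha>0$ and $Z\in\mathbb N$ with
\begin{equation}\label{eq:constants}
32d\alpha^2+(6272+d)(1/Z+64d\alpha)<\varphi/4 .
\end{equation}
Let $\delta=\lfloor\alpha m\rfloor$. Fix the vectors of Lemma~\ref{lem:matrix}, which do not depend on the input.

\emph{Partitions.} Greedily divide $\mathcal S$ into $d$ subfamilies of pairwise disjoint sets. Take $2C$ disjoint copies of $U$, and call half of them positive and half negative. They contain $n=2C|U|$ elements.

For each subfamily, take all copies of its sets. For each element that the subfamily misses, divide its $2C$ copies into quadruples with two positive and two negative members. This gives partitions $\mathcal P_1,\ldots,\mathcal P_d$ of the $n$ elements into quadruples.

If a signing balances $\mathcal S$, use it on the positive copies and its negative on the others. This balances every quadruple. In the other case, every signing leaves at least $2C\varphi|\mathcal S|\ge\varphi n/4$ quadruples unbalanced, counted over all partitions.

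Divide each partition into \emph{groups} of $k$ quadruples, indexed within the group by $e=1,\ldots,k$. Divide its groups into $n/(2C)$ \emph{batches} of $m$ groups. A batch has $2C$ elements.

\emph{Calendar.} Each of the $n$ elements is a \emph{main flow}. A \emph{frame} of type $(p,t)$, where $p\le d$ and $t\le R$, visits the batches of $\mathcal P_p$ in turn. Each group in a batch has two service slots. The flows in its quadruples with $w_{te}=1$ are visible in the first slot, and its other flows are visible in the second. One feeder slot follows the $2m$ service slots of the batch. Every main flow is thus visible exactly once per frame.

A \emph{round} runs through the types $(p,t)$ in lexicographic order, with two consecutive frames of each type. The period consists of $Z+1$ rounds. Let $E$ be its number of service slots. Append $E$ further feeder slots, called the \emph{drain}, to the last frame, and put $B=CE$.

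Let $F$ be the number of contact slots in that last frame. Pad every frame with idle slots to length $3F$, keeping its contacts within its first $F$ slots. This determines $P$. Main flows have threshold $7F$.

For each service slot of the period in which $\nu$ main flows are visible, add $C-\nu/2$ \emph{filler flows}. They are visible only in that slot of each period and have threshold $2P-1$. All flows have $h_i=1$ and $\varepsilon_i=0$. For fixed $m$, the construction takes polynomial time, with all numbers in unary.

\emph{Completeness.} Suppose that a signing balances every quadruple. Collect the newest update of a main flow in even frames if its sign is positive, and in odd frames otherwise. Forward it in the feeder slot of its batch. Collect each filler in every period and forward it in the drain.

Every service slot and every feeder slot outside the drain then carries $C$ packets. The fillers fit in the drain, and occupancy is at most $CE$. A main update is superseded within $7F$ slots of the start of its frame. A filler update is superseded by the end of the next period. All flows are therefore fresh after startup.

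For an arbitrary input, put mass $1/2$ on the path of each main flow in every frame, and treat the fillers as above. The link loads are the same, and the storage bound still holds. Each boundary is covered by the paths of two consecutive frames. This solves~\eqref{eq:LP}.

\emph{Soundness.} Suppose that a policy meets all contracts with link capacities $C+\delta$. Since every $\varepsilon_i=0$, some sample path has two consecutive periods with no stale boundary, after all initial timestamps have expired. Consider the first of these periods. A filler visible in its slot $u$ is fresh at boundary $u+P$, so it is collected in slot $u$. A service slot with $\nu$ visible main flows therefore collects at most $\nu/2+\delta$ main packets.

Consider the first $T=2dRZ$ frames, which exclude the drain. Let $\beta_i(s)=1$ if some packet of main flow $i$ is collected in frame $s$ and forwarded by the end of frame $T$. Otherwise let $\beta_i(s)=0$. At offset $2F$ in frame $s+1$, freshness requires a delivered timestamp later than all contacts of frame $s-1$. Hence
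\begin{equation}\label{eq:chain}
\beta_i(s)+\beta_i(s+1)\ge1,\qquad1\le s<T .
\end{equation}
Define the phase $\phi_i(s)=(-1)^s(2\beta_i(s)-1)$. It changes from frame $s$ to frame $s+1$ exactly when the left side of~\eqref{eq:chain} equals two.

These frames have $Tn/(2C)$ feeder slots, so
\[
\sum_{i,s}\beta_i(s)\le Tn(C+\delta)/(2C).
\]
The number of phase changes is therefore at most
\[
2\sum_{i,s}\beta_i(s)-n(T-1)\le n+Tn\delta/C .
\]
Some round among the first $Z$ contains only $N$ changes, where
\begin{equation}\label{eq:changes}
N\le n/Z+2dRn\delta/C\le n(1/Z+64d\alpha).
\end{equation}
Fix this round.

Take a group $\mathcal G$ of $\mathcal P_p$. Let coordinate $e$ of $\by_t$ be half the sum of the phases in its $e$th quadruple, evaluated in the first frame of type $(p,t)$. Then $\by_t\in\{-2,\ldots,2\}^k$.

Consider either service slot of $\mathcal G$ in this frame, with $\nu$ visible main flows. The sum of their $\beta_i$ is at most $\nu/2+\delta$. The next frame has the same type, so the same bound holds there for the same flows. By~\eqref{eq:chain}, the sum in the first frame is then at least $\nu/2-\delta$. Half the sum of their phases thus has absolute value at most $\delta$. Subtracting the values for the two slots gives
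\[
|\langle\bw_t,\by_t\rangle|\le2\delta,\qquad1\le t\le R .
\]

Let $N_{\mathcal G}$ count the phase changes of flows in $\mathcal G$ during the frames for $\mathcal P_p$. Each change alters one coordinate by one. Lemma~\ref{lem:matrix} gives $\|\by_1\|_2\le8\delta+56\sqrt{N_{\mathcal G}}$, and hence
\[
\|\by_1\|_2^2\le128\delta^2+6272N_{\mathcal G}.
\]
The left side bounds the number of quadruples of $\mathcal G$ that are unbalanced in the first frame for $\mathcal P_p$. There are $dn/(4k)$ groups, $\delta^2\le\alpha^2k$, and $\sum_{\mathcal G}N_{\mathcal G}\le N$. The total number of such quadruples is at most $32d\alpha^2n+6272N$.

Now use the phases in the first frame of the round as a signing. Every flow lies in $d$ quadruples, so at most $dN$ quadruples contain a flow whose phase changes during the round. This signing therefore leaves at most
\[
32d\alpha^2n+(6272+d)N<\varphi n/4
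\]
quadruples unbalanced, by~\eqref{eq:constants} and~\eqref{eq:changes}. This excludes the second case of set splitting.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:miss}}

\begin{IEEEproof}
Let all sources be visible in even slots and the feeder in odd slots. Take $m^3-m^2$ flows with $h_i=2$, $o_i=0$, $A_i=3$, and $\varepsilon_i=0$. Take one class with $D=3$ and $\lambda=m^2/2$. On each path $(2n,2n+1)$, place mass one for every flow and all the event mass generated at $2n-1$ and $2n$. This solves~\eqref{eq:LP} with $\eta=0$.

A flow that is not collected in slot $2n$ is stale at boundary $2n+2$. Under the freshness contracts, the expected number of such omissions per period tends to zero in time average. The events generated at $2n-1$ and $2n$ can succeed only through slot $2n$, and their number $N$ is Poisson with mean $m^2$. The miss fraction is therefore at least
\[
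\mathbb E\pospart{N-m^2-\beta m}/m^2 .
\]
By the central limit theorem and Fatou's lemma, $m$ times this quantity has lower limit at least $\mathbb E\pospart{G-\beta}>0$, where $G$ is standard normal. Any smaller positive $\beta'$ works.
\end{IEEEproof}

\subsection{Proof of Corollary~\ref{cor:provision}}

\begin{IEEEproof}
The first inequality follows from the proof of Proposition~\ref{prop:necessary}. A periodic solution has bounded occupancy, so Theorem~\ref{thm:upper} applies with a large finite $B$ and gives the second.

Run the supposed algorithm on the instances of Theorem~\ref{thm:hard}. In the first case it returns at most $C+\frac\alpha2C^{1/3}<C+\alpha m$. In the second it returns at least $C+\lfloor\alpha m\rfloor+1>C+\alpha m$. It therefore distinguishes the two cases.
\end{IEEEproof}

\end{document}
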